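# FedLBW+: Sharp Rates and a Self-Tuned Strategy for Loss-Based Weighting in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Learning (FL), a server can use a small proxy dataset to decide how much each client counts. FedLBW weights each returned model by the inverse of its proxy loss, and is claimed to reach a mean squared gradient of $O(T^{-1/2})$ in $T$ rounds. We show that this claim fails in general and determine the true rate. For **every** positive proxy loss, the worst-case error at effective stepsize $\gamma$ has exact order $1/(\gamma T)+\gamma+\omega(\gamma)^2$, where $\omega$ is the modulus of continuity of the logarithm of the proxy loss. For cross-entropy proxies of depth $D\ge2$ and bounded initialization, reaching gradient norm $\varepsilon$ takes $\Theta(\varepsilon^{-(D+2)})$ rounds in the worst case. We then propose *FedLBW+*, which learns how strongly to apply the inverse-loss weights. It attains the FedAvg rate, with linear speedup, for every proxy and without bounded gradients. With the same tuning, an accurate proxy and nondegenerate client variation, it needs only $O(\varepsilon^{-2})$ rounds, whereas FedAvg and FedLBW with constant stepsizes need $\Omega(\varepsilon^{-4})$.

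## 1. Introduction

FL trains a shared model by repeatedly combining models that clients have trained on their own data. FedAvg [2] fixes the weights of this combination without looking at the returned models. Kundroo, Singh and Kim [1] proposed FedLBW, which makes each weight inversely proportional to the model's loss on server-side proxy data.

Consider $S$ of $C$ clients, each taking $E$ local steps of size $\eta$ with batch size $B$, and put $\gamma=\eta E$. Theorem 4.1 of [1] asserts that, for $\gamma\le 1/(4L)$,

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F(w^t)\|^2\le \frac{4\Delta}{\gamma T}+8L\gamma\Big(\frac{\rho\sigma^2}{SB}+\frac{C-S}{S(C-1)}\zeta^2+G^2(\rho-1)\Big)+c_dL^3\gamma^3G^2 .\tag{1}
$$

Here $L$ is the smoothness constant, $\Delta$ the initial gap and $c_d$ an absolute constant. The parameters $\sigma$, $\zeta$ and $G$ bound the noise, the heterogeneity and the gradients, and $\rho\in[1,S]$ measures weight concentration.

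This bound has three limitations. First, its proof treats the weighted noise as centered, although the weights are computed from the noisy models. Second, the weighting bias enters the descent inequality at first order, so it does not acquire the factor $\gamma$ shown in (1). Section 5 gives counterexamples to (1). Third, even as stated, the bound shows no gain over uniform averaging.

The contributions of this paper are the following.

- **The exact rate for each proxy.** We prove a bound for unmodified FedLBW that needs neither bounded gradients nor a restriction on the weights (Theorem 4.1). Its order in $\gamma$ and $T$ is attained for each individual proxy loss (Theorem 5.1).
- **The exact effect of depth.** For networks of depth $D\ge2$, the round complexity is $\Theta(\varepsilon^{-(D+2)})$. The lower bound also covers adaptive stepsizes (Theorem 5.2).
- **A stronger guarantee for all proxies.** FedLBW+ replaces the bracket in (1), up to a constant, by $\frac{\sigma^2}{SBE}+\frac{C-S}{S(C-1)}\zeta^2$. This removes $\rho$ and $G$ and divides the noise by $E$ (Theorem 4.2(a)).
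- **A faster rate for informative proxies.** Without knowing the quality of the proxy, FedLBW+ improves the mean gradient norm from $T^{-1/4}$ to $T^{-1/2}$, up to the proxy's error (Theorem 4.2(b)).

Section 2 reviews earlier work and Section 3 describes both algorithms. Section 4 proves the upper bounds, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Related Works

For fixed weights, the nonconvex rate of FedAvg and its linear speedup were established by Karimireddy et al. [3] and Koloskova et al. [4], among others. Wang et al. [5] recently treated partial participation under a more general variance condition. Arjevani et al. [6] showed that $\varepsilon^{-4}$ is optimal for methods that see only bounded-variance stochastic gradients. The FedAvg analyses need weights that are independent of the current noise.

Inverse-loss weights appeared before [1] in the parallel method WASGD of Guo et al. [7]. FedLAW [8] learns weights on proxy data, and Nakai-Kasai and Wadayama [9] update weights by hypergradients. Bounds for loss-based selection [10] and adaptive aggregation [11] typically retain an error floor. The closest guarantee is that of MeritFed, by Tupitsa et al. [12]. It matches parallel SGD provided that the weights nearly minimize the true objective in every round, which an arbitrary proxy does not ensure.

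FedLBW+ borrows three ideas. Zhuang et al. [13] tuned a stepsize by online learning on losses taken from the descent lemma, and we do the same for a mixing coefficient, using online gradient descent [14]. Gaining from good advice while tolerating bad advice is the theme of learning with imperfect hints [15]. Descent by comparing function values, under a condition like Assumption 6(b) below, is due to work on direct search, in particular Bergou et al. [16].

To our knowledge, these works give neither a proxy-by-proxy rate, nor the dependence on depth, nor a weighting rule with both guarantees of Theorem 4.2.

## 3. FedLBW+: Loss-Based Weighting with Self-Tuned Strength

### 3.1 Motivation and Overview

FedLBW moves the uniform average of the local models toward those with low proxy loss. The length of this move is set by the steepness of the proxy. A steep, misleading proxy can cancel all progress, while a flat, accurate one has almost no effect. FedLBW+ keeps the direction of the move and learns its length from the next round's client updates.

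### 3.2 Problem Formulation

We minimize $F=\frac1C\sum_{c=1}^CF_c$ over $\mathbb R^d$. This is the objective of [1] with equal dataset sizes. FedLBW never reads the sizes, and the sampling lemma of [1] also refers to the uniform average.

In round $t$, each client in a set $S^t$ of size $S\ge2$ starts from $w^t$ and returns $w_c^{t+1}$ after $E$ SGD steps. The proxy loss is any measurable function $\mathcal L:\mathbb R^d\to(0,\infty)$. FedLBW sets

$$
w^{t+1}=\sum_{c\in S^t}\beta_cw_c^{t+1},\qquad \beta_c=\frac{1/\mathcal L(w_c^{t+1})}{\sum_{j\in S^t}1/\mathcal L(w_j^{t+1})}.
$$

FedAvg uses $\bar w^{t+1}=\frac1S\sum_{c\in S^t}w_c^{t+1}$.

### 3.3 FedLBW+ Algorithm

Let $\nu^2=\zeta^2+\sigma^2/(BE)$ and $b=\min\{\nu,\sqrt{L\Delta}\}$.

**Algorithm 1 (FedLBW+).** Set $\lambda_{-1}=1$ and $p^{-1}=0$. For $t=0,1,\dots$:

1. Collect the local models and their proxy losses as in FedLBW. Put $\hat g^t=(w^t-\bar w^{t+1})/\gamma$.
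2. Form weights $\tilde\beta_c\propto 1/\mathcal L(w_c^{t+1})-\min_{j\in S^t}1/\mathcal L(w_j^{t+1})$ that sum to one. Use uniform weights if all losses are equal.
3. Put $\tilde r^t=\sum_c\tilde\beta_cw_c^{t+1}-\bar w^{t+1}$ and $p^t=\tilde r^t/\max\{1,\|\tilde r^t\|/(\gamma b)\}$.
4. Compute the cost of the previous move, $\pi_{t-1}=\langle\hat g^t,p^{t-1}\rangle+3L\gamma\nu\|p^{t-1}\|$.
5. Let $\lambda_t$ be the projection of $\lambda_{t-1}-L\pi_{t-1}/b^2$ onto $[0,1]$.
6. Set $w^{t+1}=\bar w^{t+1}+\lambda_tp^t$.

The new model is a convex combination of the returned models, with weights that are affine and nondecreasing in the inverse losses. FedLBW moves along the same ray, to $\bar w^{t+1}+(1-S\min_c\beta_c)\tilde r^t$.

### 3.4 Server-Side Proxy Loss

Write $\phi=\log\mathcal L$ and

$$
\omega(u)=\min\Big\{1,\sup_{\|x-y\|\le u}|\phi(x)-\phi(y)|\Big\}.
$$

Subdividing a segment gives

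$$
\omega(u)\le(1+u/h)\,\omega(h)\qquad(u\ge0,\ h>0).\tag{2}
$$

We say that $\mathcal L$ has *depth-$D$ growth* if, for some $\kappa$ and all $x,y$,

$$
|\phi(x)-\phi(y)|\le\kappa\,(1+\max\{\|x\|,\|y\|\})^{D-1}\|x-y\|.\tag{3}
$$

This holds for the cross-entropy of a feedforward network with $D$ affine layers and 1-Lipschitz activations that fix zero. To see this, let all proxy inputs have norm at most $a$, and let $\|x\|,\|y\|\le R$. By induction, the output of layer $j$ has norm at most $(1+a)(1+R)^j-1$. Its values at $x$ and $y$ therefore differ by at most $j(1+a)(1+R)^{j-1}\|x-y\|$.

The loss $\ell=-\log p$ of one example has logit gradient of $\ell_1$-norm $2(1-p)\le2\ell$, which is the familiar self-bounding property. Hence $\log\ell$ is 2-Lipschitz in the logits. Averaging over examples preserves the resulting bound on ratios, so (3) holds with $\kappa=2D(1+a)$.

### 3.5 Advantages and Limitations

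FedLBW+ uses the same messages and proxy evaluations as FedLBW. The server stores one extra vector and one scalar, and never differentiates the proxy.

Like a tuned stepsize, the method needs upper bounds on $L$, $\nu$ and $\Delta$. Its faster rate needs Assumption 6, whose constant $\mu$ may be small in high dimension. As in (1), the client objectives are general smooth functions. In particular, those in our lower bounds are not training losses of the proxy network. This paper contains no experiments.

## 4. Convergence Analysis

### 4.1 Notations for Analysis

- $\mathbb E_t$ is expectation given the history before round $t$.
- $g^t=\nabla F(w^t)$ and $\mathcal G_T=\frac1T\sum_{t<T}\mathbb E\|g^t\|^2$.
- $\nu_S^2=\frac{\sigma^2}{SBE}+\frac{C-S}{S(C-1)}\zeta^2$, which is at most $\nu^2/S$.
- $U=\frac{4\Delta}{\gamma T}+6L\gamma\nu_S^2+32L^2\gamma^2\nu^2$, the usual form of the FedAvg bound.
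- $\rho$ is any almost sure bound on $S\sum_c\beta_c^2$. The choice $\rho=S$ is always valid.
- $z$ is the result of $E$ exact gradient steps of size $\eta$ on $F$ from $w^t$.
- $x_c=w_c^{t+1}-z$, $\;X=\max_{c\in S^t}\|x_c\|$ and $H_c=\nabla F_c-\nabla F$.

We omit $t$ within a single round. The bounds $L,\Delta,\sigma,\zeta$ are taken positive. Unless stated otherwise, $\lesssim$, $\asymp$ and the positive constants $K,K',\alpha$ involve only $L,\Delta,\sigma,\zeta,B,E,S$. They do not depend on $\mathcal L$, $d$, $\gamma$ or $T$.

### 4.2 Assumptions

**Assumption 1 (Smoothness).** Each $F_c$ is $L$-smooth, and $F(w^0)-\inf F\le\Delta$.

**Assumption 2 (Stochastic gradients).** At local step $s$, client $c$ uses $\nabla F_c(w_c^{t,s})+\xi_c^s$. Given the past, the noises are independent across clients and centered, with second moment at most $\sigma^2/B$.

**Assumption 3 (Client heterogeneity).** $\frac1C\sum_c\|H_c(w)\|^2\le\zeta^2$ for all $w$.

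**Assumption 4 (Partial participation).** $S^t$ is a uniform $S$-subset, independent of the past and of the mini-batch sampling.

These four are in force throughout. The next two are used only where named.

**Assumption 5 (Fourth moment).** The conditional fourth moment of $\|\xi_c^s\|$ is at most $\sigma_4^4$. We then put $\nu_4=\sigma_4+\sup_w(\frac1C\sum_c\|H_c(w)\|^4)^{1/4}$, which is at most $\sigma_4+C^{1/4}\zeta$.

**Assumption 6 (Informative proxy).**

(a) For some nondecreasing $\Psi$, the function $\Psi\circ\mathcal L-F$ is $\delta$-Lipschitz.

(b) For some $\mu>0$ and all $w$, with $\xi_c$ the noise of client $c$ at $w$,
$$\frac1C\sum_c\mathbb E|\langle H_c(w)+\xi_c,\nabla F(w)\rangle|\ge\mu\|\nabla F(w)\|.$$

Part (b) says that the clients differ along the gradient direction, so that the proxy has something to rank. It holds, for example, under nondegenerate Gaussian noise with fixed covariance.

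### 4.3 Key Technical Bounds

In this subsection $L\gamma\le1/4$. Put $h=\frac43\sqrt S\,\gamma\nu$ and $h_4=\frac43S^{1/4}\gamma\nu_4$. The first two lemmas are versions of standard FedAvg estimates [3–5].

**Lemma 4.1 (Local drift).**

(a) We have $\|\nabla F(z)\|\le\frac43\|g\|$ and
$$\|z-w\|\le\tfrac43\gamma\|g\|,\qquad\|z-w+\gamma g\|\le\tfrac43L\gamma^2\|g\|,\qquad F(z)\le F(w)-\tfrac{63}{128}\gamma\|g\|^2.$$

(b) $\mathbb E_tX^2\le\mathbb E_t\sum_{c\in S^t}\|x_c\|^2\le h^2$. Under Assumption 5, $\mathbb E_tX^4\le h_4^4$.

(c) $\bar w^{t+1}=z+n+\Lambda$, where $\mathbb E_tn=0$, $\;\mathbb E_t\|n\|^2\le\gamma^2\nu_S^2$ and $\mathbb E_t\|\Lambda\|^2\le\frac{16}9L^2\gamma^4\nu^2$.

*Proof.* Let $z^0=w,\dots,z^E=z$ be the exact iterates. Each step multiplies the gradient norm by a factor in $[1-\eta L,1+\eta L]$, so $\frac34\|g\|\le\|\nabla F(z^s)\|\le\frac43\|g\|$. Each step also lowers $F$ by at least $\frac78\eta\|\nabla F(z^s)\|^2$. Summing over steps and using smoothness gives (a).

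For the analysis, let every client train, whether sampled or not. Then

$$
w_c^{t,s}-z^s=-\eta\sum_{i<s}\big(H_c(z^i)+\xi_c^i\big)-\eta\sum_{i<s}\big(\nabla F_c(w_c^{t,i})-\nabla F_c(z^i)\big).\tag{4}
$$

Use the norm $|Y|_q=(\frac1C\sum_c\mathbb E_t\|Y_c\|^q)^{1/q}$. The $z^i$ are determined by $w$ and the noises are martingale differences, so the first term on the right has $|\cdot|_2\le\gamma\nu$. Thus $A=\max_s|w^{t,s}-z^s|_2$ satisfies $A\le\gamma\nu+L\gamma A$, which gives $A\le\frac43\gamma\nu$. For $q=4$, Minkowski's inequality bounds the first term by $\gamma\nu_4$, and the same argument applies. Uniform sampling gives (b).

For (c), let $n$ and $\Lambda$ be the averages over $S^t$ of the two terms in (4) at $s=E$. The claims on $n$ follow from $\sum_cH_c=0$, the variance formula for sampling without replacement, and orthogonality of the noises. Jensen's inequality gives $\mathbb E_t\|\Lambda\|^2\le(L\gamma A)^2$. ∎

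**Lemma 4.2 (Perturbed descent).** For any square-integrable $r$, which may depend on the whole round,

$$
\mathbb E_tF(\bar w^{t+1}+r)\le F(w)-\frac\gamma4\|g\|^2+\frac32L\gamma^2\nu_S^2+8L^2\gamma^3\nu^2+\frac4\gamma\|\mathbb E_tr\|^2+\frac32L\,\mathbb E_t\|r\|^2 .
$$

*Proof.* Apply smoothness at $z$ with increment $n+\Lambda+r$. The expected linear term is at most
$$\tfrac43\|g\|\,\|\mathbb E_t(\Lambda+r)\|\le\tfrac29\gamma\|g\|^2+\tfrac4\gamma\big(\|\mathbb E_t\Lambda\|^2+\|\mathbb E_tr\|^2\big).$$
The quadratic term is at most $\frac32L(\|n\|^2+\|\Lambda\|^2+\|r\|^2)$. Insert Lemma 4.1, and use $\frac{63}{128}-\frac29\ge\frac14$ and $(4+\frac38)\frac{16}9\le8$. ∎

**Lemma 4.3 (Weighting bias).** For FedLBW, let $r=w^{t+1}-\bar w^{t+1}$, and let $\operatorname{osc}$ be the range of $\phi(w_c^{t+1})$ over $c\in S^t$. Then

$$
\|r\|\le2X\min\{1,\operatorname{osc}\},\qquad \mathbb E_t\|r\|\le6h\,\omega(h),\qquad\mathbb E_t\|r\|^2\le\tfrac{16}9(\rho-1)\gamma^2\nu^2 .
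$$

Under Assumption 5, also $\mathbb E_t\|r\|^2\le36h_4^2\,\omega(h_4)^2$.

*Proof.* We have $r=\sum_c(\beta_c-1/S)x_c$. Since $\beta_c\ge e^{-\operatorname{osc}}/S$, we get $\sum_c|\beta_c-1/S|\le2(1-e^{-\operatorname{osc}})$, which proves the first bound.

By (2), $\|r\|\le2X\omega(2X)\le2\omega(h)(X+2X^2/h)$. Taking expectations gives the second bound. Replacing $h$ by $h_4$ and taking $L^2$ norms gives the bound under Assumption 5.

The third bound follows from Cauchy–Schwarz, Lemma 4.1(b) and $\sum_c(\beta_c-1/S)^2\le(\rho-1)/S$. ∎

We also use the identity behind Chebyshev's sum inequality. For $S$ weights that sum to one and any reals $y_c$,

$$
\sum_c(\beta_c-1/S)\,y_c=\frac1S\sum_{c<j}(\beta_c-\beta_j)(y_c-y_j).\tag{5}
$$

### 4.4 Main Results

**Theorem 4.1 (FedLBW with an arbitrary proxy).** If $L\gamma\le1/4$, then FedLBW satisfies

$$
\mathcal G_T\le U+11L\gamma(\rho-1)\nu^2+32\nu^2\min\{\rho-1,\;32S\,\omega(h)^2\}.
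$$

Under Assumption 5 it also satisfies $\mathcal G_T\le U+1120\sqrt S\,\nu_4^2\,\omega(h_4)^2$.

*Proof.* Summing Lemma 4.2 over the rounds gives
$$\mathcal G_T\le U+\frac1T\sum_{t<T}\mathbb E\Big[\frac{16}{\gamma^2}\|\mathbb E_tr^t\|^2+\frac{6L}\gamma\|r^t\|^2\Big].$$
The second and third bounds of Lemma 4.3, with $\|\mathbb E_tr\|^2\le\mathbb E_t\|r\|^2$, give the first claim. Each summand is also at most $\frac{35}2\gamma^{-2}\mathbb E\|r^t\|^2$, so the fourth-moment bound of that lemma gives the second claim. ∎

**Theorem 4.2 (FedLBW+).** Let $L\gamma\le1/56$.

(a) For every proxy loss, FedLBW+ satisfies
$$\mathcal G_T\le\frac{12\Delta}{\gamma T}+36L\gamma\Big(\frac{\sigma^2}{SBE}+\frac{C-S}{S(C-1)}\zeta^2\Big)+72L^2\gamma^2\nu^2 .$$

(b) If Assumption 6 holds and $L\gamma T\ge1$, the same iterates satisfy
$$\frac1T\sum_{t<T}\mathbb E\|g^t\|\lesssim\frac1{\mu^2}\Big(\delta+\frac1{\gamma T}+\gamma\Big).$$

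The gradient norm in (b) is not squared, and the algorithm does not use $\Psi$, $\delta$ or $\mu$.

*Proof of (a).* Lemma 4.1 gives

$$
\|\mathbb E_t\hat g^t-g^t\|\le\tfrac43L\gamma(\|g^t\|+\nu),\qquad\mathbb E_t\|\hat g^t\|^2\le6\|g^t\|^2+3\nu_S^2+6L^2\gamma^2\nu^2.\tag{6}
$$

Smoothness at $w^{t+1}$ and $\lambda_t^2\le\lambda_t$ give
$$F(w^{t+1})\le F(\bar w^{t+1})+\lambda_t\big(\langle g^{t+1},p^t\rangle+\tfrac L2\|p^t\|^2\big).$$
Both $\lambda_t$ and $p^t$ are fixed before round $t+1$, so (6) lets us replace $g^{t+1}$ by $\mathbb E_{t+1}\hat g^{t+1}$. To bound the error, use $\|p^t\|\le\gamma\nu$ and
$$\tfrac43L\gamma\|g^{t+1}\|\|p^t\|\le\tfrac L2\|p^t\|^2+L\gamma^2\|g^{t+1}\|^2.$$
This yields

$$
F(w^{t+1})\le F(\bar w^{t+1})+\mathbb E_{t+1}[\lambda_t\pi_t]+L\gamma^2\|g^{t+1}\|^2.\tag{7}
$$

Fix $\lambda\in[0,1]$. Projection is nonexpansive, so $(\lambda_{t+1}-\lambda)^2\le(\lambda_t-\lambda-L\pi_t/b^2)^2$. Expand, sum, and use $\|p^t\|\le\gamma b$ and $b^2\le L\Delta$:

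$$
\sum_{t=0}^{T-2}(\lambda_t-\lambda)\pi_t\le\frac{b^2}{2L}+\frac L{2b^2}\sum_{t=0}^{T-2}\pi_t^2\le\frac\Delta2+L\gamma^2\sum_{t=1}^{T-1}\big(\|\hat g^t\|^2+9L^2\gamma^2\nu^2\big).\tag{8}
$$

Add Lemma 4.2 with $r=0$ for $t\le T-1$ to (7) for $t\le T-2$. The function values telescope to $F(w^0)-\mathbb EF(\bar w^T)\le\Delta$. With (6) and (8), we obtain
$$\Big(\frac\gamma4-7L\gamma^2\Big)T\mathcal G_T\le\frac32\Delta+\lambda\sum_{t=0}^{T-2}\mathbb E\pi_t+T\Big(\frac92L\gamma^2\nu_S^2+9L^2\gamma^3\nu^2\Big).$$
The coefficient on the left is at least $\gamma/8$. Therefore

$$
\mathcal G_T-\frac{8\lambda}{\gamma T}\sum_{t=0}^{T-2}\mathbb E\pi_t\le\frac{12\Delta}{\gamma T}+36L\gamma\nu_S^2+72L^2\gamma^2\nu^2.\tag{9}
$$

Taking $\lambda=0$ proves (a).

*Proof of (b).* We bound $\langle-g^t,p^t\rangle$ from above on average, and from below in each round.

*Step 1: the average gain is small.* Apply (9) with horizon $T+1$. With $\lambda=0$ and $\lambda=1$ it gives, respectively,
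$$\frac1T\sum_{t\le T}\mathbb E\|g^t\|^2\lesssim1,\qquad-\frac1T\sum_{t<T}\mathbb E\pi_t\lesssim\frac1T+\gamma^2.\tag{10}$$
By (6) and $\|g^{t+1}-g^t\|\le L\gamma(\|\hat g^t\|+b)$,
$$\mathbb E\pi_t\le\mathbb E\langle g^t,p^t\rangle+K\gamma^2\,\mathbb E\big(1+\|g^t\|+\|g^{t+1}\|\big).$$
Hence
$$\frac1T\sum_{t<T}\mathbb E\langle-g^t,p^t\rangle\lesssim\frac1T+\gamma^2.\tag{11}$$

*Step 2: the weights select a descent direction.* Fix a round. Put $\tilde F=\Psi\circ\mathcal L$ and $y_c=\tilde F(w_c^{t+1})-\tilde F(z)$. By Assumption 6(a) and smoothness,
$$|y_c-\langle g,x_c\rangle|\le A:=X(\delta+L\|z-w\|+LX).$$
Let $Q$ be the range of $\langle g,x_c\rangle$ over $S^t$, and apply (5) to $\tilde\beta$. Every term on the right is nonpositive. Unless all losses are equal, the clients with the smallest and largest loss have weights that differ by at least $1/S$, and they realize the range of the $y_c$. If all losses are equal, that range is zero.

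In both cases, $\sum_c(\tilde\beta_c-1/S)y_c\le-(Q-2A)/S^2$. Since $\sum_c|\tilde\beta_c-1/S|\le2$, it follows that $\langle-g,\tilde r\rangle\ge Q/S^2-3A$.

Write $p=\tilde r/N$, where $1\le N\le1+2X/(\gamma b)$. For any $\theta>0$ we have $1/N\ge2\theta-\theta^2N$, so
$$\langle-g,p\rangle\ge S^{-2}(2\theta Q-\theta^2QN)-3A.\tag{12}$$
Lemma 4.1 and $Q\le2\|g\|X$ give $\mathbb E_t[QN]\le K'\gamma\|g\|$ and $\mathbb E_tA\lesssim\gamma\delta+\gamma^2(1+\|g\|)$.

*Step 3: the range $Q$ is large.* Let $(c,j)$ be a uniform ordered pair of distinct members of $S^t$. It is then uniform over all pairs of distinct clients, and $Q\ge|\langle g,x_c-x_j\rangle|$.

Since $H_c$ is $2L$-Lipschitz, (4) shows that $x_c$ equals $-\gamma H_c(w)-\eta\sum_s\xi_c^s$ up to an error of mean norm at most $K\gamma^2(1+\|g\|)$. Define
$$P=\langle g,H_c(w)\rangle,\qquad Z=\langle g,\xi_c^0\rangle,\qquad Y=\tfrac C{C-1}\gamma P+\eta Z.$$
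Condition on $(c,\xi_c^0)$. The other noises are centered, and $H_j(w)$ has mean $-H_c(w)/(C-1)$. Jensen's inequality gives
$$\mathbb E_tQ\ge\mathbb E_t|Y|-K\gamma^2(1+\|g\|^2).$$
Conditioning on $c$ alone gives $\mathbb E_t|Y|\ge\frac C{C-1}\gamma\,\mathbb E_t|P|$. Since $\eta(P+Z)=Y-(\frac C{C-1}\gamma-\eta)P$, Assumption 6(b) yields $\eta\mu\|g\|\le2\,\mathbb E_t|Y|$.

Now take $\theta=\mu/(2K'E)$ in (12). We have $\theta\lesssim1$, because $\mu^2\le\zeta^2+\sigma^2/B$ unless $\nabla F\equiv0$. We obtain
$$\mathbb E_t\langle-g,p\rangle\ge\alpha\mu^2\gamma\|g\|-K\gamma\delta-K\gamma^2(1+\|g\|^2).$$
Averaging over $t$ and using (10) and (11) proves (b). ∎

**Corollary 4.1 (Nonconvex rate).** Let $\Gamma=L\nu$ and
$$\gamma=\min\Big\{\frac1{56L},\ \Big(\frac\Delta{L\nu_S^2T}\Big)^{1/2},\ \Big(\frac\Delta{\Gamma^2T}\Big)^{1/3}\Big\}.$$
For every proxy, FedLBW+ satisfies, with an absolute implied constant,
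$$\mathcal G_T=O\Big(\sqrt{\frac{L\Delta\nu_S^2}T}+\Big(\frac{\Gamma\Delta}T\Big)^{2/3}+\frac{L\Delta}T\Big).$$
If $\log\mathcal L$ is $\kappa$-Lipschitz and Assumption 5 holds, the same is true of unmodified FedLBW with $\Gamma=L\nu+\kappa\sqrt S\,\nu_4^2$.

*Proof.* Substitute $\gamma$ into Theorems 4.2(a) and 4.1, using $\omega(h_4)\le\kappa h_4$. ∎

**Remark 4.1 (Interpretation).** The leading term has linear speedup in $S$ and contains neither $\rho$ nor $G$. For unmodified FedLBW, this covers the cross-entropy of linear models, by (3) with $D=1$. The lower-order drift term in $U$ has the usual order $\gamma^2$, in place of the $\gamma^3$ in (1).

## 5. Sharpness Results and Discussion

The constructions use the $L$-smooth ramp $\psi_{a,l}$. Its derivative equals $-a$ on $(-\infty,l]$, then rises with slope $L$ to zero, and stays there. Thus $\psi_{a,l}(0)-\min\psi_{a,l}=al+a^2/(2L)$.

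### 5.1 Impact of the Proxy Loss

Fix $\mathcal L$ and $L,\Delta,\sigma,\zeta,B,E,S$. Let $\mathcal W(\gamma,T)$ be the supremum of $\mathcal G_T$ for FedLBW over all $C\ge S$, objectives, noises and starting points that satisfy Assumptions 1–4.

**Theorem 5.1 (Exact rate for every proxy).** For every $\mathcal L$ and all $\frac1{LT}\le\gamma\le\frac1{4L}$,
$$\mathcal W(\gamma,T)\asymp\frac1{\gamma T}+\gamma+\omega(\gamma)^2.$$
The lower bound already holds for instances with $C=S$ and $\sup_{c,w}\|\nabla F_c(w)\|\lesssim1$.

*Proof.* The upper bound follows from Theorem 4.1 with $\rho=S$ and from (2). We give one instance for each term.

*The first term.* Take identical noiseless clients with $F(w)=\psi_{a,a\gamma T}(w_1)$, $w^0=0$ and $a^2=\Delta/(\gamma T+1/L)$. The gap is at most $\Delta$ and the iterates stay on the linear part, so $\mathcal G_T=a^2$.

*The third term.* Let $b_0=\min\{\zeta,\sqrt{L\Delta}\}$ and $l=b_0\gamma/2$, and assume $\omega(l)>0$. Choose two points within distance $l$ whose $\phi$-values differ by at least $\omega(l)/2$. Extend their segment by length $l$ to a third point. Pairing this point with one of the first two gives $x,y$ with
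$$l\le\|x-y\|\le2l,\qquad a:=\phi(y)-\phi(x)\ge\omega(l)/4.$$
If client 1 returns $x$ and all others return $y$, then client 1 has weight $\beta=1/(1+(S-1)e^{-a})$, and
$$\beta-\frac1S\ge\frac{(S-1)(1-e^{-a})}{S^2}\ge\frac{\omega(l)}{16S}.$$

Set $w^0=\beta x+(1-\beta)y$. Let $g_1=(w^0-x)/\gamma$, and let $g_c=(w^0-y)/\gamma$ for $c\ge2$. These vectors have norm at most $b_0$, and their mean is $g=(\beta-1/S)(x-y)/\gamma$. Define
$$F(w)=\psi_{\|g\|,2l}\big(\langle g/\|g\|,\,w^0-w\rangle\big),\qquad F_c(w)=F(w)+\langle g_c-g,w\rangle.$$
The heterogeneity is at most $b_0^2\le\zeta^2$. The gap is at most $b_0^2\gamma+b_0^2/(2L)\le\Delta$, and all gradients have norm at most $3b_0$.

On the segment $[x,y]$ we have $\nabla F_c=g_c$. With exact gradients, client 1 therefore returns $x$, the others return $y$, and the server returns $w^0$. The iterates never move, and
$$\|g^t\|=\|g\|\ge\frac{b_0\,\omega(l)}{32S}.$$
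By (2), $\mathcal W\gtrsim\omega(\gamma)^2$.

*The second term.* Take $F_c=\frac L2w_1^2$, $w^0=0$ and independent noises $\pm\sigma/\sqrt B$ in the first coordinate. All iterates satisfy $|w_1|\le\sigma/(L\sqrt B)$, so $F_c$ can be continued linearly outside this interval. Only the first coordinate moves, and
$$w^{t+1}=qw^t+n^t+r^t,\qquad q=(1-\eta L)^E\in[1-L\gamma,\,1-L\gamma/2].$$
Here the $n^t$ are independent and centered, with variance at least $\frac9{16}\gamma^2\sigma^2/(SBE)$.

Since $X\le\gamma\sigma/\sqrt B$, Lemma 4.3 gives $|r^t|\lesssim\gamma\,\omega(\gamma)$. Summing a geometric series, $w^t$ is within $K\omega(\gamma)$ of the FedAvg iterate $y^t=\sum_{i<t}q^{t-1-i}n^i$. For $t\ge T/2\ge1/(2L\gamma)$,
$$\mathbb E(y^t)^2\gtrsim\gamma^2\,\frac{1-q^{2t}}{1-q^2}\gtrsim\gamma.$$
Therefore $\gamma\lesssim\mathcal W+\omega(\gamma)^2\lesssim\mathcal W$. ∎

**Corollary 5.1 (When FedLBW converges).** Let $\mathcal W^*(T)=\inf_{0<\gamma\le1/(4L)}\mathcal W(\gamma,T)$. Then:

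(a) $\mathcal W^*(T)\to0$ if and only if $\log\mathcal L$ is uniformly continuous.

(b) $\mathcal W^*(T)=O(T^{-1/2})$ if and only if $\omega(u)=O(\sqrt u)$.

(c) No proxy gives $\mathcal W^*(T)=o(T^{-1/2})$.

*Proof.* For $\gamma<1/(LT)$, the first instance gives $\mathcal W\ge L\Delta/2$, so such stepsizes can be ignored. Parts (a) and (c), and sufficiency in (b), then follow directly from Theorem 5.1. For necessity in (b), the first term forces $\gamma\ge aT^{-1/2}$ for some fixed $a>0$. The third term then forces $\omega(aT^{-1/2})^2=O(T^{-1/2})$, and $\omega$ is monotone. ∎

**Interpretation.** Consider
$$\mathcal L_D(w)=\log\big(1+e^{-w_1w_2\cdots w_D}\big),$$
the cross-entropy of a width-one linear network on one example. For $D\ge2$ we have $\omega\equiv1$ on $(0,\infty)$, as is seen by taking $w_1$ large and moving $w_D$ away from zero. The instance for the third term satisfies all assumptions of [1], with $\rho=S$, $G=3b_0$ and weight deviation at most 1. Its gradient stays above a positive constant, while the right side of (1) tends to zero for $\gamma\asymp T^{-1/2}$. Thus (1) is false.

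### 5.2 Impact of Network Depth

The preceding counterexample starts at a point that depends on $\gamma$. We now fix the starting point. In this subsection, constants may also depend on $C$, $D$, $\kappa$ and $\|w^0\|$, and $\varepsilon$ is sufficiently small.

**Theorem 5.2 (Round complexity at depth $D$).** Let $D\ge2$ and $2\le S\le C$.

(a) Suppose (3) holds, and fix a probability below one. With at least that probability, FedLBW with a suitable constant stepsize achieves $\frac1T\sum_{t<T}\|g^t\|^2\le\varepsilon^2$ for a horizon $T=O(\varepsilon^{-(D+2)})$.

(b) Let $\mathcal L=\mathcal L_D$ and $w^0=(1,\dots,1)$. There is a noiseless instance, with gradients bounded independently of $\varepsilon$, on which FedLBW has $\|g^t\|>\varepsilon$ for all $t\le\alpha\varepsilon^{-(D+2)}$ with probability $1-e^{-\Omega(1/\varepsilon)}$. This holds even if $\gamma\le1/L$ is chosen adaptively before each round.

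*Proof of (a).* For $M\ge1$ and small $a\le1$, put
$$R=M/a,\qquad\gamma=a/R^{D-1}\le a^2,\qquad T=\lceil1/(\gamma a^2)\rceil.$$
The implied constants below do not depend on $M$ or $a$. Let $\tau$ be the first $t$ with $\|w^t\|>R$.

Before time $\tau$, smoothness gives $\|g^t\|\lesssim R$, and hence $\|z\|\lesssim R$. Then $\min\{1,\operatorname{osc}\}\lesssim R^{D-1}X$. This follows from (3) if $X\le1$ and is trivial otherwise. Lemma 4.3 now gives
$$\mathbb E_t\|r\|\lesssim R^{D-1}\gamma^2=\gamma a,\qquad\mathbb E_t\|r\|^2\lesssim\gamma^2.$$
Summing Lemma 4.2 up to $T\wedge\tau$ yields
$$\frac1T\,\mathbb E\sum_{t<T\wedge\tau}\|g^t\|^2\lesssim\frac1{\gamma T}+\gamma+a^2\lesssim a^2.$$

Next write $w^{t+1}-w^t=(z-w^t)+n+\Lambda+r$. Bound the sum of the first terms by Cauchy–Schwarz and the last display, and the sum of the $n$ by martingale orthogonality. This gives
$$\mathbb E\|w^{T\wedge\tau}\|\lesssim1+\gamma Ta+\gamma\sqrt T+\gamma^2T\lesssim1/a.$$
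By Markov's inequality, $\Pr(\tau\le T)\lesssim1/M$, and the failure probability is at most $K(1/M+a^2/\varepsilon^2)$. Take $M$ to be a large constant and $a$ a small multiple of $\varepsilon$.

*Proof of (b).* Put $k=D-1$, $R=\Delta/(4k\varepsilon)$ and $b_1=\min\{\zeta/\sqrt D,L/2\}$. Write $y=\frac1k\sum_{i\le k}w_i$ and $u=w_D$. Let $\Phi(u)=\frac L2(u-1)^2$ on $[0,2]$, continued linearly outside. Assign types $\chi_1=1$, $\chi_2=-1$ and $\chi_c=0$ otherwise, and set
$$F_c(w)=k\,\psi_{2\varepsilon,R+1}(y)+\Phi(u)+b_1\chi_c(ky-u).$$
These functions are $L$-smooth and have bounded gradients. The heterogeneity is at most $Db_1^2\le\zeta^2$, and the gap is $k(2\varepsilon R+2\varepsilon^2/L)\le\Delta$. Since $\|\nabla F\|\ge2\varepsilon$ while $y\le R$, it suffices to bound the first time $\tau$ at which $y^t>R$.

The first $k$ coordinates remain equal. Each local step replaces $u$ by a convex combination of $u$ and $1+b_1\chi_c/L$, so $u$ remains in $[\frac12,\frac32]$. Before time $\tau$, a client of type $\chi$ returns
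$$y(\chi)=y^t+\gamma(2\varepsilon-b_1\chi),\qquad u(\chi)=u(0)+\tilde\gamma b_1\chi,$$
where $\tilde\gamma=(1-(1-\eta L)^E)/L\ge\gamma/2$. The increment $J=y^{t+1}-y^t$ satisfies $|J|\le2b_1\gamma\le1$.

Suppose $R/2\le y^t\le R$. For $\chi\in[-1,1]$ we have $y(\chi)\ge R/4\ge6k$. The margin $f(\chi)=y(\chi)^ku(\chi)$ is then positive, and
$$f'(\chi)=b_1y(\chi)^{k-1}\big(\tilde\gamma y(\chi)-k\gamma u(\chi)\big)\ge\tfrac14b_1\gamma(R/4)^k.$$
For $f\ge0$, the derivative of $\log\log(1+e^{-f})$ is at most $-\frac12$. Hence the weights increase with the type.

With probability at least $2/C^2$, clients 1 and 2 are both sampled. In that case $\beta_1\ge1/S$ and $\beta_1-\beta_2\gtrsim m:=\min\{1,\gamma R^k\}$. Apply (5) to the types. All its terms are nonnegative, and the sample mean of the types has expectation zero. Therefore, for a constant $\alpha_0>0$,
$$\mathbb E_tJ\le2\varepsilon\gamma-2\alpha_0\gamma m.$$
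Also $J^2\lesssim\gamma^2\lesssim\gamma m$. Use $e^v\le1+v+v^2$ for $|v|\le1$. For a small constant $\theta\in(0,1]$ and $2\varepsilon\le\alpha_0$, maximizing over $\gamma$ gives
$$\mathbb E_te^{\theta J}\le1+\theta\gamma(2\varepsilon-\alpha_0m)\le1+\frac{\theta\varepsilon^2}{\alpha_0R^k}.$$

If instead $y^t<R/2$, then $y^{t+1}\le R/2+1$. So $Y_t=\exp(\theta(y^{t\wedge\tau}-R))$ satisfies
$$\mathbb EY_{t+1}\le\Big(1+\frac{\theta\varepsilon^2}{\alpha_0R^k}\Big)\mathbb EY_t+e^{\theta(1-R/2)}.$$
For $T=\lfloor\alpha_0R^D/(4\varepsilon^2)\rfloor\asymp\varepsilon^{-(D+2)}$, this gives
$$\Pr(\tau\le T)\le\mathbb EY_T\le(T+1)\,e^{\theta(1-R/4)}=e^{-\Omega(1/\varepsilon)}.\qquad∎$$

**Interpretation.** The iterates may have to travel a distance of order $1/\varepsilon$. At that distance, a depth-$D$ proxy can have logarithmic slope of order $\varepsilon^{-(D-1)}$, which forces a stepsize of order $\varepsilon^D$. The complexity $\varepsilon^{-4}$ implied by (1) therefore survives at depth two and fails at every greater depth. FedLBW+ retains it at all depths.

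### 5.3 Comparison with FedAvg

**Corollary 5.2 (Separation).** Consider instances that satisfy Assumption 6 with $\delta=0$ and $\mu=\sigma/\sqrt B$, and measure the error by $\frac1T\sum_{t<T}\mathbb E\|g^t\|$. With the stepsize of Corollary 4.1, FedLBW+ has error $O(T^{-1/2})$. For every $\gamma\in[\frac1{LT},\frac1{4L}]$, FedAvg and FedLBW have worst-case error $\Omega(T^{-1/4})$.

*Proof.* The stepsize of Corollary 4.1 has order $T^{-1/2}$, so the first claim is Theorem 4.2(b).

For the second, take $d=1$, $F_c=\frac{L'}2w^2$ with $L'\le L$, noises $\pm\sigma/\sqrt B$ and $\mathcal L=M+F$. Assumption 6 then holds as required. For FedAvg, consider two choices.

- Let $L'=L$ and $w^0=0$. The variance estimate in Theorem 5.1 and Khintchine's inequality give error $\gtrsim\sqrt\gamma$.
- Let $L'=1/(4\gamma T)$ and $w^0=\sqrt{2\Delta/L'}$. Then $\mathbb Eg^t\ge\frac34\sqrt{2\Delta L'}$ for all $t<T$.

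The larger of the two errors is $\gtrsim\sqrt\gamma+(\gamma T)^{-1/2}\ge2T^{-1/4}$.

Finally, $\log\mathcal L$ is $\sqrt{L/M}$-Lipschitz. By the coupling in Theorem 5.1, the gradients of FedLBW differ from those of FedAvg by at most $K\gamma/\sqrt M$. A large constant $M$ preserves the lower bound. ∎

## 6. Conclusions and Future Scope

The worst-case rate of FedLBW is determined by the modulus of continuity of the logarithm of its proxy loss. This identifies exactly which proxies give the rate announced in [1]. From a fixed starting point, the round complexity at depth $D\ge2$ is $\Theta(\varepsilon^{-(D+2)})$. Learning one mixing coefficient makes the guarantee independent of the proxy, and it lowers the round complexity from $\varepsilon^{-4}$ to $\varepsilon^{-2}$ when the proxy is informative and its error is small compared with $\varepsilon$.

Our lower bounds match in $\gamma$, $T$, $\varepsilon$ and $\omega$, but we have not determined the best dependence on $S$ or $\mu$. It is also open whether Theorem 5.1 holds for every proxy when the population size is fixed at some $C>S$.
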